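\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\cO{\mathcal{O}}
\newcommand\cL{\mathcal{L}}
\newcommand\cB{\mathcal{B}}
\newcommand\eul{\mathrm{e}}
\newcommand\Rgen{R_{\rm gen}}
\newcommand\Rsep{R_{\rm sep}}
\newcommand\dimProd{\dim{\rm PRODSAT}}
\newcommand\Gout{G_{\rm out}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\title[Product versus entangled projectors]{Product versus entangled projectors in random regular quantum satisfiability}
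\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An instance of $k$-QSAT is a sum of $k$-local rank-one projectors on $N$ qubits. Lee, Macris, Ravelomanana and Vantalon observed numerically that, when each qubit lies in fewer than $k$ clauses, generic product projectors and generic entangled projectors give ground spaces of the same dimension. They asked for a proof in ensembles of fixed degree. We prove that on a random factor graph whose qubits all have degree $d$, with $2\le d<k$, the two dimensions agree with high probability up to an exponentially small relative error. In the same ensemble, product solutions span all but an exponentially small fraction of the dimensions of the ground space, and we determine the ground state entropy explicitly. We also prove that exact equality holds on every factor graph with qubit degrees at most three, and that it fails on some regular factor graphs whenever $4\le d<k$. The main proof combines a Koszul complex with a rigorous cavity argument for dimer coverings.
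\end{abstract}

\maketitle

\section{Introduction}

Quantum satisfiability, introduced by Bravyi \cite{Bravyi}, asks whether a sum of local projectors has a state of zero energy. An instance lives on a factor graph $G$ with qubits $[N]=\{1,\dots,N\}$ and $M$ clauses. Clause $m$ is adjacent to a nonempty set of qubits $\partial m$ and carries a unit vector $\ket{\Phi^m}\in\bigotimes_{i\in\partial m}\CC^2_i$. The Hamiltonian is
\begin{align*}
H=\sum_{m}\ket{\Phi^m}\bra{\Phi^m}\otimes I_{[N]\setminus\partial m}.
\end{align*}
In $k$-QSAT all the sets $\partial m$ have size $k$. We identify $G$ with its set of clauses, so a subgraph $S\subseteq G$ is a set of clauses on the same $N$ qubits. We write $\dimProd$ for the dimension of the span of the product states in $\ker H$.

For a fixed graph and uniformly random clause vectors, $\dim\ker H$ almost surely takes its minimal value $\Rgen(G)$ \cite{LMSS}. An instance is \emph{separable} if every $\ket{\Phi^m}$ is a product of one-qubit vectors. When these vectors are uniformly random, $\dim\ker H$ again has an almost sure value $\Rsep(G)\ge\Rgen(G)$.

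The existence of product solutions is well understood. Generically they exist exactly when $G$ has a \emph{dimer covering}, that is, a matching of all clauses to distinct adjacent qubits \cite{LLMSS,LMRV}. Much less is known about the size of the ground space for $k\ge3$. Lower bounds come from the quantum local lemma \cite{AKS} and its Shearer form \cite{SMLM}. The latter is tight for suitable large local dimensions \cite{HLSZ}, but not in general for qubits. Upper bounds come from small subgraphs, often analysed with separable clauses \cite{BMR}, and from a recent slice-rank inequality \cite{Rav}. The ground space for $k=3$ is studied by physical arguments in \cite{MHSML}. None of these works proves a formula for the entropy $N^{-1}\log\dim\ker H$.

Three questions about the ground space have been raised. Laumann et al.\ \cite{LLMSS} ask whether a simple function of $G$ computes $\Rgen(G)$. Both \cite{LLMSS} and \cite{LMRV} ask whether product solutions span the kernel. Finally, it is noted in \cite{LLMSS} that $\Rsep$ can exceed $\Rgen$, but the simulations of Lee, Macris, Ravelomanana and Vantalon suggest that $\Rsep=\Rgen$ when all qubit degrees are less than $k$. They pose the proof of this, for ensembles of fixed degree, as an open problem \cite[Section 7]{LMRV}.

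We answer all three questions, up to an exponentially small relative error, for the regular ensembles of degree less than $k$. Let $G_N^{d,k}$ be the uniform distribution on simple bipartite graphs with $N$ qubits of degree $d$ and $M=dN/k$ clauses of degree $k$. For $S\subseteq G$ let $d_S(i)$ be the number of clauses of $S$ adjacent to $i$, and let $q(S)$ be the number of qubits with $d_S(i)\ge3$. Set
\begin{align}\label{eq:Xi}
\Xi(G)=\sum_{S\subseteq G:\ q(S)\le|S|}(-1)^{|S|}\prod_{i=1}^N\bigl(2-d_S(i)\bigr).
\end{align}
The product solutions form a subscheme $X\subseteq(\PP^1)^N$, cut out by the $M$ multilinear forms $\bra{\Phi^m}$. Call an instance \emph{nondegenerate} if $X$ is reduced and of pure codimension $M$, or is empty. Almost every instance and almost every separable instance is nondegenerate (Lemma \ref{lem:nondeg}).

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $2\le d<k$ and take $G$ from $G_N^{d,k}$. There is $c=c(d,k)>0$ such that, with high probability, every nondegenerate instance on $G$ satisfies
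\begin{align*}
(1-\eul^{-cN})\,\Xi(G)\ \le\ \dimProd\ \le\ \dim\ker H\ \le\ (1+\eul^{-cN})\,\Xi(G).
\end{align*}
Moreover $N^{-1}\log\Xi(G)$ converges in probability to
\begin{align}\label{eq:sigma}
\sigma(d,k)=\log\bigl(2+(d-2)x_*^{k-1}\bigr)+(d-1)\log\bigl(1-x_*^{k-1}\bigr)-d\Bigl(1-\frac1k\Bigr)\log\bigl(1-x_*^k\bigr),
\end{align}
where $x_*$ is the unique root in $(0,1)$ of $x+x^2+\dots+x^{k-2}=1+(d-3)x^{k-1}$.

In particular $\Rsep(G)/\Rgen(G)=1+O(\eul^{-cN})$ with high probability, and both models have entropy $\sigma(d,k)$ per qubit.
\end{theorem}

For example $\sigma(2,3)\approx0.571$, $\sigma(3,4)\approx0.621$ and $\sigma(4,5)\approx0.657$. The second theorem determines for which degrees the two dimensions are equal on all graphs.

\begin{theorem}\label{thm:exact}
\begin{enumerate}[(a)]
\item If every qubit of a factor graph $G$ has degree at most $3$, then $\Rsep(G)=\Rgen(G)$. The clauses may have any sizes.
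\item Let $4\le d<k$. For all large $N$ with $k\mid dN$ there is a graph $G$ in the support of $G_N^{d,k}$ with $\Rsep(G)>\Rgen(G)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Read as a statement about all graphs with degrees less than $k$, the equality observed in \cite{LMRV} is therefore true for $k\le4$ and false for every $k\ge5$. The graphs in part (b) are atypical. For $4\le d<k$ we do not decide whether a typical graph has exact equality or only the approximate equality of Theorem \ref{thm:main}.
\end{remark}

Section \ref{sec:strategy} reduces Theorem \ref{thm:main} to three propositions. The first is algebraic (section \ref{sec:algebra}) and uses the Koszul spectral sequence that underlies Weyman's complex for multigraded resultants \cite{WZ,DE}. The second is a first moment estimate (section \ref{sec:moment}). The third evaluates $\Xi(G)$ by the cavity method (section \ref{sec:cavity}). The Bethe functional and its interpolation are standard for classical models \cite{MM,DMS}. Here the sum \eqref{eq:Xi} has signs, and most of the work goes into finding a probability measure to which these tools apply. Theorem \ref{thm:exact} is proved independently in sections \ref{sec:three} and \ref{sec:converse}.

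Throughout, $d$ and $k$ are fixed and logarithms are natural. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $N\to\infty$ with $k\mid dN$. \emph{Bounded} means bounded independently of $N$.

\section{Strategy of analysis and main results}\label{sec:strategy}

\subsection{First step: a deterministic estimate}

We need a twisted version of $\Xi$. For $E\subseteq[N]$ put
\begin{align*}
p(S,E)&=|S|-\#\{i: d_S(i)+\mathbf 1_E(i)\ge3\},\\
\Xi(G,E)&=\sum_{S\subseteq G:\ p(S,E)\ge0}(-1)^{|S|}\prod_i\bigl(2-d_S(i)-\mathbf 1_E(i)\bigr).
\end{align*}
Write $p(S)=p(S,\emptyset)=|S|-q(S)$, so that $\Xi(G)=\Xi(G,\emptyset)$. For $j=0,1$ let
\begin{align*}
B_j(G)=\sum_{S\subseteq G:\ |S|\ge2,\ p(S)=j}\ \prod_i|2-d_S(i)|.
\end{align*}

\begin{proposition}\label{prop:sandwich}
Let $G$ be any factor graph, with clauses of any sizes.
\begin{enumerate}[(a)]
\item $\Xi(G,E)\ge0$ for every $E\subseteq[N]$.
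\item Every nondegenerate instance on $G$ satisfies
\begin{align*}
\Xi(G)-B_0(G)\le\dimProd\le\dim\ker H\le\Xi(G)-B_0(G)+B_1(G).
\end{align*}
\end{enumerate}
\end{proposition}

Sparse sets do not contribute to the error terms. If every component of $S$ has at most one cycle, then $S$ has no more edges than non-isolated vertices, which reads
\begin{align}\label{eq:sparse}
\sum_i\bigl(d_S(i)-1\bigr)_+\le|S|.
\end{align}
Hence $q(S)\le|S|/2$. Since $q(S)=0$ when $|S|=2$, such a set has $p(S)\ge2$ as soon as $|S|\ge2$.

\subsection{Second step: the error terms on a random graph}

The cavity map of the regular tree is
\begin{align*}
\Theta(x)=1-\Bigl(2+\frac{(d-1)x^{k-1}}{1-x^{k-1}}\Bigr)^{-1},\qquad 0\le x<1.
\end{align*}
Put $\bar x=0.62$ for $k=3,4$, $\bar x=0.585$ for $k=5$, and $\bar x=0.55$ for $k\ge6$. Let $\lambda_0=-\log(1-\bar x^k)$. For $d\ge3$ let
\begin{align*}
s_0=\frac{6}{\eul^2k(d-1)(d-2)},\qquad \kappa=0.48k-2-\log\frac{k(d-1)}{12}.
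\end{align*}
The following elementary facts are checked in Appendix \ref{app}.

\begin{lemma}\label{lem:const}
Let $2\le d<k$.
\begin{enumerate}[(a)]
\item The root $x_*$ is well defined and is the only fixed point of $\Theta$. We have $x_*<\bar x$ and $\Theta(\bar x)<\bar x$. There is $\varrho>1$ with $1-\Theta(x)\ge\varrho(1-x)$ on $[\bar x,1)$.
\item $\theta:=(d-1)(k-1)\bar x^{k-2}/(2-\bar x^{k-1})^2<1$.
\item $(d-1)\bigl(\eul^{(d-1)\lambda_0}/2\bigr)^{k-1}<1$.
\item If $d\ge3$, then $\lambda_0<\min\{s_0(0.48k+\log2),\ \kappa/(d-2)\}$.
\end{enumerate}
\end{lemma}

Let $w(S)=\prod_i\max\{1,|2-d_S(i)|\}$.

\begin{proposition}\label{prop:graph}
Let $2\le d<k$. There are $\delta,s_1>0$ and $\lambda_1>\lambda_0$ such that, for every fixed $b$, a graph from $G_N^{d,k}$ w.h.p.\ has the following properties.
\begin{enumerate}[(G1)]
\item If $|S|\le b$, every component of $S$ has at most one cycle.
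\item If $|S|\le s_1M$, then $p(S)\ge\delta|S|$.
\item Consider the sets $S$ with $|S|>s_1M$ and $|p(S)|\le b$ that have at most $b$ qubits with $d_S(i)=2$. The sum of $w(S)$ over these sets is at most $\eta:=2^N\eul^{-\lambda_1M}$.
\end{enumerate}
\end{proposition}

A set with $|S|\le s_1M$ and $p(S)\le1$ has at most $1/\delta$ clauses by (G2), and then at most one by (G1) and \eqref{eq:sparse}. Sets with a qubit of degree two contribute nothing to $B_0$ or $B_1$. So (G3) gives, w.h.p.,
\begin{align}\label{eq:Bsmall}
B_0(G')+B_1(G')\le\eta\qquad\text{for all }G'\subseteq G.
\end{align}

\subsection{Third step: the main term}

\begin{proposition}\label{prop:entropy}
Let $2\le d<k$ and take $G$ from $G_N^{d,k}$. Then $N^{-1}\log\Xi(G)\to\sigma(d,k)$ in probability, and $\sigma(d,k)\ge\log2-\lambda_0d/k$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:entropy}, w.h.p.\ $\eta\le\eul^{-cN}\Xi(G)$ with $c=(\lambda_1-\lambda_0)d/(2k)$. Now apply Proposition \ref{prop:sandwich}(b) and \eqref{eq:Bsmall}. The last sentence of the theorem follows from Lemma \ref{lem:nondeg} below.
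\end{proof}

\section{Algebraic argument}\label{sec:algebra}

Let $V_i$ be the space of linear forms on $\CC^2_i$, and let $V_A=\bigotimes_{i\in A}V_i$. We write $f_m=\bra{\Phi^m}\in V_{\partial m}$ and ignore normalizations. Then $\ker H$ is the annihilator of
\begin{align*}
\mathcal I(f)=\sum_mf_m\otimes V_{[N]\setminus\partial m}\subseteq V_{[N]}.
\end{align*}
A separable instance $f_m=\bigotimes_{i\in\partial m}\ell_{m,i}$ is \emph{in general position} if no two of the forms $\ell_{m,i}$ at the same qubit are proportional. This holds almost surely.

\begin{lemma}\label{lem:nondeg}
Almost every instance is nondegenerate, and so is every separable instance in general position.
\end{lemma}

\begin{proof}
The linear systems $V_{\partial m}$ have no base points, so the first claim follows by repeated use of Bertini's theorem \cite[III.10.9]{Hartshorne}. For the second, fix $z\in X$. The sets $\{i\in\partial m:\ell_{m,i}(z_i)=0\}$ are nonempty and pairwise disjoint. In local coordinates at $z$, the $f_m$ are therefore units times squarefree monomials in disjoint sets of variables. Such monomials generate a radical ideal of pure codimension $M$.
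\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sandwich}]
Take a nondegenerate instance on $G$. On $Y=(\PP^1)^N$ let $\cL_S$ be the line bundle of degree $1-d_S(i)-\mathbf 1_E(i)$ on the $i$-th factor. At each point of $X$ the $f_m$ form a regular sequence, because $Y$ is smooth and $X$ has codimension $M$. Away from $X$ one of them is a unit. So the Koszul complex, with terms $\bigoplus_{|S|=j}\cL_S$, is a resolution of $\cL_\emptyset|_X$. It gives a spectral sequence
\begin{align*}
\mathsf E_1^{-j,q}=\bigoplus_{|S|=j}H^q(Y,\cL_S)\ \Longrightarrow\ H^{q-j}(X,\cL_\emptyset|_X).
\end{align*}
The cohomology of $\cO_{\PP^1}(1-n)$ has dimension $|2-n|$. It lies in degree $0$ if $n\le1$ and in degree $1$ if $n\ge3$. By the K\"unneth formula, the part of $\mathsf E_1$ of total degree $-p$ has dimension
\begin{align*}
c_p=\sum_{S:\ p(S,E)=p}\ \prod_i|2-d_S(i)-\mathbf 1_E(i)|,
\end{align*}
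and $\Xi(G,E)=\sum_{p\ge0}(-1)^pc_p$.

Let $r_p$ be the sum, over all pages, of the ranks of the differentials from total degree $-p$ to total degree $-p+1$. The limit vanishes in negative degrees, so $c_p=r_p+r_{p+1}$ for $p\ge1$. The alternating sum telescopes to
\begin{align}\label{eq:telescope}
\Xi(G,E)=c_0-r_1.
\end{align}
Since $r_1\le c_0$, this proves (a).

Now let $E=\emptyset$. Then $c_0=2^N+B_0$ and $c_1=\dim\mathsf E_1^{-1,0}+B_1$. The term $\mathsf E_1^{0,0}$ is $V_{[N]}$, and $\mathsf E_\infty^{0,0}$ is its image under restriction to $X$. As $X$ is reduced, the kernel of this restriction is the annihilator of the product solutions. So $\dim\mathsf E_\infty^{0,0}=\dimProd$. No nonzero differential leaves position $(0,0)$, and those that enter it have total rank at most $r_1$. Hence
\begin{align*}
\dimProd\ge2^N-r_1.
\end{align*}
The only differential that can be nonzero on position $(-1,0)$ is the first one, and its image is $\mathcal I(f)$. The other positions of total degree $-1$ have total dimension $B_1$. Thus $r_1\le\dim\mathcal I(f)+B_1$, that is,
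\begin{align*}
\dim\ker H\le2^N-r_1+B_1.
\end{align*}
By \eqref{eq:telescope} we have $2^N-r_1=\Xi(G)-B_0$, which proves (b).
\end{proof}

\begin{example}
The strong cycle of \cite{LMRV} has $M=N\ge4$ and $\partial m=\{m,m+1,m+2\}$ modulo $N$. Here $d_S(i+1)$ and $d_S(i)$ differ by at most one. So a set $S$ with no qubit of degree two either has all degrees at most one or equals $G$. Hence $B_1=0$ and $B_0=1$. Since $q(S)\le|S|$ for all $S$, the sum $\Xi(G)$ is the full Euler characteristic of $\cL_\emptyset|_X$, which is the number of points of $X$. For a separable instance in general position these points correspond to dimer coverings. So the kernel of a nondegenerate instance is spanned by product states, and its dimension is the number of dimer coverings minus one. This relation was found numerically in \cite{LMRV}.
\end{example}

\section{First moment argument}\label{sec:moment}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
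We work in the configuration model, which produces a simple graph with probability bounded away from zero \cite{Wormald}. The expected number of connected subgraphs of bounded size with more edges than vertices is $O(1/N)$, which gives (G1). If $d=2$ then $p(S)=|S|$, and we may take $\delta=s_1=1$ and any $\lambda_1>\lambda_0$.

Let $d\ge3$ and put
\begin{align*}
\varphi(s)=s\bigl(\kappa-\log\min\{1,(d-2)s\}\bigr).
\end{align*}
This function is concave on $(0,1/(d-2)]$ and increasing afterwards. Its values at $s_0$ and at $1/(d-2)$ are the two numbers in Lemma \ref{lem:const}(d). So we can choose $s_1<s_0$ and $\lambda_1>\lambda_0$ with $\min_{[s_1,1]}\varphi>\lambda_1$.

\emph{Property (G2).} Let $n=sM\le s_1M$ and $r=\lceil(1-\delta)n\rceil$. A violating set of size $n$ has $r$ qubits with at least three edges into it. Any $3r$ given half-edges are all matched into a given set of $n$ clauses with probability at most $s^{3r}$. The expected number of violating sets is therefore at most
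\begin{align*}
\binom Mn\binom Nr\binom d3^rs^{3r}\le\Bigl(\frac{\eul}{s}\Bigr)^n\Bigl(\frac{s^2}{\eul(1-\delta)s_0}\Bigr)^r\le\Bigl(\frac{\eul^\delta s^{1-2\delta}}{((1-\delta)s_0)^{1-\delta}}\Bigr)^n.
\end{align*}
For small $\delta$ the last base is at most a constant less than $1$, and for fixed $n$ it tends to $0$. So the sum over $n\ge1$ tends to $0$.

\emph{Property (G3).} Let $n=sM>s_1M$ and $\nu=n/N=ds/k$. A set of size $n$ counted in (G3) satisfies $kn\le(d-1)q(S)+N+b$ and $q(S)\le n+b$. Hence $(k-d+1)n\le N+db$. Because $3\le d<k$, this gives
\begin{align*}
\nu\le\tfrac12+o(1),\qquad s\le\tfrac23+o(1).
\end{align*}
For a fixed $S$, the qubit half-edges matched into $S$ form a uniform subset of size $kn$. This is an independent Bernoulli$(s)$ subset conditioned on an event of probability at least $1/(dN+1)$. For a binomial $(d,s)$ variable $Z$ put
\begin{align*}
A_-=\EE(1-Z/2)_+=(1-s)^{d-1}\bigl(1+(d/2-1)s\bigr),\qquad A_+=\EE(Z/2-1)_+.
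\end{align*}
There are $n+O(1)$ qubits of degree at least three and $O(1)$ of degree two. So the expected contribution of the sets of size $n$ is at most
\begin{align}\label{eq:firstmoment}
N^{O(1)}\,2^N\binom Mn\binom NnA_+^nA_-^{N-n}.
\end{align}

For integers $l\ge0$, the number $(l/2-1)_+$ is at most $l(l-1)/12$ and at most $l(l-1)(l-2)/12$. Therefore
\begin{align}\label{eq:Aplus}
\frac{A_+}{s\nu}\le\frac{k(d-1)}{12}\min\{1,(d-2)s\}.
\end{align}
The entropy bound for binomial coefficients and $-(1-t)\log(1-t)\le t-t^2/2$ give
\begin{align}\label{eq:binom}
\frac1n\log\Bigl[\binom Mn\binom Nn\Bigr]\le\log\frac1{s\nu}+2-\frac{s+\nu}2.
\end{align}
We claim that for $\nu\le1/2$,
\begin{align}\label{eq:Aminus}
-(1-\nu)\log A_-\ge0.48\,ds-\frac{\nu(s+\nu)}2.
\end{align}
If $d=3$, then $-\log A_-\ge3s/2+s^2$. So the left side is at least $3s/2-3\nu s/2+s^2/2$, and \eqref{eq:Aminus} follows from $(s-\nu)^2\ge0$.

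If $d\ge4$, Bernoulli's inequality gives
\begin{align*}
-\log A_-\ge s+\frac{s^2}2+\Bigl(\frac d2-1\Bigr)g(s),\qquad g(s)=-\log(1-s)-\log(1-s^2).
\end{align*}
With $t=\min\{s,1/2\}\ge\nu$ we have
\begin{align*}
\frac{(1-\nu)g(s)}s\ge(1-t)\Bigl(1+\frac{3t}2+\frac{t^2}3+\frac{3t^3}4\Bigr)\ge0.96,
\end{align*}
since this polynomial is concave on $[0,1/2]$ with end values $1$ and $0.9635\ldots$. The left side of \eqref{eq:Aminus} is thus at least $0.48\,ds-\nu s+s^2/4$, and the claim follows from $s^2-2\nu s+2\nu^2\ge0$.

By continuity, \eqref{eq:Aminus} holds up to $o(1)$ when $\nu\le1/2+o(1)$. Since $ds=k\nu$, the bounds \eqref{eq:Aplus}--\eqref{eq:Aminus} show that \eqref{eq:firstmoment} is at most $2^N\eul^{-M\varphi(s)+o(N)}$, uniformly in $n$. Summing over $n$ and applying Markov's inequality proves (G3).
\end{proof}

\section{Cavity argument}\label{sec:cavity}

We prove Proposition \ref{prop:entropy} by adding clauses one at a time. Proposition \ref{prop:sandwich}(a) will show that, near a new clause, $\Xi$ is close to a positive mixture of classical dimer models on a tree. The bounds for the earlier clauses then show that boundary conditions which freeze the tree have little weight in the mixture.

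\subsection{Dimer coverings of forests}

Let $F$ be a forest, with each component rooted at a qubit. Declare each qubit $i$ \emph{available} independently with probability $a_i$, and put
\begin{align*}
W(F)=\sum_{S\subseteq F}(-1)^{|S|}\prod_i\bigl(1-a_id_S(i)\bigr).
\end{align*}
Let $W_i$ be this sum for the subtree below $i$. Let $W_i'$ be the same sum as $W_i$, with $d_S(i)$ replaced by $d_S(i)+1$ at the qubit $i$.

\begin{lemma}\label{lem:forest}
$W(F)$ is the probability that $F$ has a dimer covering by available qubits, and $0\le W_i'\le W_i$. Suppose that $W(F)>0$ and that $a_i=1/2$ whenever $i$ has child clauses. Put $x_i=W_i'/W_i$, and let $P_m$ be the product of the $x_l$ over the children $l$ of a clause $m$.
\begin{enumerate}[(a)]
\item If $a_i=1/2$, then, with $1/\infty=0$,
\begin{align}\label{eq:rec}
1-x_i=\Bigl(2+\sum_{m\text{ child of }i}\frac{P_m}{1-P_m}\Bigr)^{-1}.
\end{align}
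\item Let $U$ be a set of qubits with $a_l=1/2$, and let $D$ be the set of their child clauses. Then $W(F\setminus D)\ge W(F)\prod_{l\in U}2x_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a child clause $m$ of $i$, put $T_m=\prod_lW_l$ and $T_m'=\prod_lW_l'$, over the children $l$ of $m$. Let
\begin{align*}
Q_0=\prod_m(T_m-T_m'),\qquad Q_1=\sum_mT_m'\prod_{n\ne m}(T_n-T_n').
\end{align*}
Summing over the set of child clauses that belong to $S$ gives
\begin{align*}
W_i=Q_0+a_iQ_1,\qquad W_i'=(1-a_i)Q_0+a_iQ_1.
\end{align*}
We claim that $W_i$ is the probability that the subtree can be covered, and that $W_i'$ is the probability that it can be covered but $i$ is unavailable or used by every covering. Assume this below $i$. Then $T_m'$ is the probability that the branch of $m$ can be covered only with the help of $i$, and $T_m-T_m'$ is the probability that it can be covered without $i$. At most one branch can use $i$, so the two probabilities obey the same recursion. The claim follows, and so does (a).

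For (b), put $z_i=W_i/\prod_mT_m$, so that $W(F)=\prod_iz_i$. Suppose $a_i=1/2$, and let $K$ be a sum of independent Bernoulli$(P_m)$ variables. Then
\begin{align*}
z_i=\Pr(K=0)+\tfrac12\Pr(K=1),\qquad 2x_iz_i=\Pr(K\le1)\le1.
\end{align*}
In particular $z_i$ is nonincreasing in each $P_m$. By \eqref{eq:rec}, deleting $D$ does not increase any $x_i$, so it does not decrease any $z_i$. For $l\in U$ it raises $z_l$ from at most $1/(2x_l)$ to $1$.
\end{proof}

\begin{remark}
Take all $a_i=1/2$ and use Proposition \ref{prop:sandwich} with \eqref{eq:sparse}. For a nondegenerate instance on a forest, $\dim\ker H$ is exactly the number of sets $A\subseteq[N]$ such that some dimer covering uses only qubits of $A$.
\end{remark}

\subsection{A positive mixture}

From now on $G$ satisfies (G1)--(G3) for a constant $b$ as large as the argument needs. All error terms are uniform over subgraphs of $G$.

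For $\Gout\subseteq G$, define a linear functional on polynomials in $\xi_1,\dots,\xi_N$ by
\begin{align*}
\Lambda\Bigl(\prod_i\xi_i^{e_i}\Bigr)=\sum_{S\subseteq\Gout:\ p(S)\ge0}(-1)^{|S|}\prod_i\bigl(2-d_S(i)-e_i\bigr).
\end{align*}
Write $\xi^A=\prod_{i\in A}\xi_i$, and $[D]=\prod_{m\in D}(1-\xi^{\partial m})$ for a set of clauses $D$.

\begin{lemma}\label{lem:local}
Let $D$ be a bounded set consisting of clauses of $G\setminus\Gout$ and of new one-qubit clauses. Let $E$ be a bounded set of qubits. Then
\begin{align*}
\Lambda(\xi^E[D])=\Xi(\Gout\cup D,E)+O(\eta)\ge-O(\eta).
\end{align*}
\end{lemma}

\begin{proof}
Both $\Lambda(\xi^E[D])$ and $\Xi(\Gout\cup D,E)$ are sums of the same terms, indexed by $S\subseteq\Gout$ and $S'\subseteq D$. The first is restricted by $p(S)\ge0$ and the second by $p(S\cup S',E)\ge0$. Let $b'$ be $|D|$ plus the number of qubits involved in $D$ or $E$. The two values of $p$ differ by at most $b'$.

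Consider a nonzero term that occurs in just one sum. It has size $O(w(S))$, we have $|p(S)|\le b'$, and at most $b'$ qubits have $d_S(i)=2$. By (G3), such terms with $|S|>s_1M$ add up to $O(\eta)$.

Otherwise (G2) gives $p(S)\ge0$ and $|S|\le b'/\delta$. One-qubit clauses create no cycles, so by (G1) the set $S\cup S'$ satisfies \eqref{eq:sparse}. It then has at most $|S\cup S'|$ qubits of degree at least two. Thus $p(S\cup S',E)\ge0$ as well, and the term occurs in both sums. The final inequality is Proposition \ref{prop:sandwich}(a).
\end{proof}

By Lemma \ref{lem:const}(c) we can fix $\lambda\in(\lambda_0,\lambda_1)$ and $\tau\in(0,1/k)$ such that
\begin{align*}
\zeta:=(d-1)\Bigl(\frac{\eul^{(d-1)\lambda}}{2(1-\tau)}\Bigr)^{k-1}<1.
\end{align*}
Call $G_0\subseteq G$ \emph{stable} if $\Xi(G')\ge\eul^{-\lambda}\,\Xi(G'\setminus\{m\})$ whenever $m\in G'\subseteq G_0$. In that case $\Xi(G_0)\ge2^N\eul^{-\lambda M}$, so $\eta=o(\Xi(G_0))$.

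Let $G_0$ be stable, and let $J$ be a bounded set of qubits of degree at most $d-1$ in $G_0$. The \emph{depth} of a qubit is the least number of clauses on a path in $G_0$ from $J$ to it. Fix a bounded $L\ge1$. Qubits of depth less than $L$ are \emph{interior}, and $\partial F$ is the set of qubits of depth $L$. Let $F$ be the set of clauses of $G_0$ adjacent to an interior qubit. We say that $J$ is \emph{$L$-separated} if $F$ is a forest in which the qubits of $J$ lie in distinct components. Assume this, root $F$ at $J$, and take $\Gout=G_0\setminus F$.

For $\omega\subseteq\partial F$ put
\begin{align*}
\mu(\omega)=\Lambda\Bigl(\xi^{\partial F\setminus\omega}\prod_{i\in\omega}(1-\xi_i)\Bigr).
\end{align*}
Lemma \ref{lem:local} gives $\mu(\omega)\ge-O(\eta)$. Let $a^\omega_i$ be $1/2$ on interior qubits, $1$ on $\omega$, and $0$ on $\partial F\setminus\omega$. For exponents supported on qubits of depth at most $L$,
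\begin{align}\label{eq:mixture}
\Lambda\Bigl(\prod_i\xi_i^{e_i}\Bigr)=\sum_\omega\mu(\omega)\prod_i(1-a_i^\omega e_i).
\end{align}
Indeed, an interior qubit meets no clause of $\Gout$ and contributes the factor $1-e_i/2$. At a boundary qubit we may replace $\xi_i^{e_i}$ by $(1-e_i)(1-\xi_i)+\xi_i$, because $\Lambda$ is affine in each exponent.

Let $W_\omega$ and $x_i(\omega)$ be the quantities of Lemma \ref{lem:forest} for $a=a^\omega$. By Lemma \ref{lem:local} and \eqref{eq:mixture}, for every $F'\subseteq F$,
\begin{align}\label{eq:mixW}
\Xi(\Gout\cup F')=\sum_\omega\mu(\omega)_+W_\omega(F')+O(\eta).
\end{align}
So we can define a probability measure by $\pi(\omega)\propto\mu(\omega)_+W_\omega(F)$. Its normalizing constant is $(1+o(1))\Xi(G_0)$. In the same way, for $A\subseteq J$,
\begin{align}\label{eq:roots}
\Lambda(\xi^A[F])=\Bigl(\EE_\pi\prod_{j\in A}x_j+o(1)\Bigr)\,\Xi(G_0).
\end{align}

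\subsection{Frozen subtrees are rare}

\begin{lemma}\label{lem:unfrozen}
There are integers $L_r>r$ and numbers $\epsilon_r\to0$ as $r\to\infty$, independent of $N$, with the following property. Let $r\ge1$ be fixed, let $G_0$ be stable, and let $J$ as above be $L_r$-separated. Then
\begin{align*}
\pi\bigl(x_i\le\bar x\text{ for all $i$ of depth at most $r$}\bigr)\ge1-|J|\epsilon_r-o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $U$ be a set of interior qubits and $D$ the set of their child clauses. Stability gives $\Xi(G_0\setminus D)\le\eul^{(d-1)\lambda|U|}\Xi(G_0)$. By Lemma \ref{lem:forest}(b) and \eqref{eq:mixW},
\begin{align}\label{eq:moment}
\EE_\pi\prod_{l\in U}x_l\le\bigl(\eul^{(d-1)\lambda}/2\bigr)^{|U|}+o(1).
\end{align}

Write $y_i=1-x_i$, and suppose that $i$ is interior with $y_i\le\tau$. By \eqref{eq:rec}, some child clause $m$ has
\begin{align*}
1-P_m\le\frac{(d-1)y_i}{1-2y_i}\le ky_i.
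\end{align*}
All $k-1$ children $l$ of this clause then satisfy $y_l\le ky_i$.

Now let $i$ have depth less than $L-r$, and suppose that $y_i\le\tau k^{-r}$. Repeating the last step for $r$ generations gives a subtree with
\begin{align*}
n_r=1+(k-1)+\dots+(k-1)^{r-1}\ge2^{r-1}
\end{align*}
clauses and $1+(k-1)n_r$ interior qubits, all with $x_l\ge1-\tau$. There are at most $(d-1)^{n_r}$ possible subtrees. Markov's inequality and \eqref{eq:moment} give
\begin{align}\label{eq:tail}
\pi(y_i\le\tau k^{-r})\le\zeta^{n_r}+o(1).
\end{align}

Choose an integer $C$ with $\varrho^C\ge k/\tau$, and put
\begin{align*}
L=L_r=(C+2)r+1,\qquad\epsilon_r=(dk)^{(C+1)r}\zeta^{2^{r-1}}.
\end{align*}
By \eqref{eq:tail}, outside an event of probability at most $|J|\epsilon_r+o(1)$, all qubits of depth $(C+1)r$ have $y_i>\tau k^{-r}$. If all values at one depth are at most $x$, then all values at the previous depth are at most $\Theta(x)$. By Lemma \ref{lem:const}(a), this upper bound enters $[0,\bar x]$ within $Cr$ steps and stays there.
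\end{proof}

\subsection{The Bethe functional}

Give each clause of $G$ a weight $t_m\in[0,1]$, and consider the equations
\begin{align}\label{eq:BP}
1-x_{i\to m}=\Bigl(2+\sum_{n\ne m:\ i\in\partial n}u_{n\to i}\Bigr)^{-1},\qquad
\frac{u_{m\to i}}{1+u_{m\to i}}=t_m\prod_{l\in\partial m\setminus\{i\}}x_{l\to m}.
\end{align}
By Lemma \ref{lem:const}(a), the update of the $x$ variables maps the cube with side $[0,\bar x]$ to itself. Put $P=u_{n\to i}/(1+u_{n\to i})$. Since $(2+u_{n\to i})(1-P)=2-P$, on this cube we have
\begin{align*}
0\le\frac{\partial x_{i\to m}}{\partial x_{l\to n}}\le\frac{(1-x_{i\to m})^2\,\bar x^{k-2}}{(1-P)^2}\le\frac{\bar x^{k-2}}{(2-\bar x^{k-1})^2}.
\end{align*}
So the update is a contraction with factor $\theta$ in the maximum norm. Thus \eqref{eq:BP} has a unique solution in the cube, and it is continuously differentiable in $t$. At this solution put
\begin{align*}
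\cB(t)={}&\sum_i\log\Bigl(2+\sum_{m:\ i\in\partial m}u_{m\to i}\Bigr)+\sum_m\log\Bigl(1-t_m\prod_{i\in\partial m}x_{i\to m}\Bigr)\\
&-\sum_m\sum_{i\in\partial m}\log\bigl(1+u_{m\to i}(1-x_{i\to m})\bigr).
\end{align*}
The two equations in \eqref{eq:BP} say that the partial derivatives of this expression in $u_{m\to i}$ and in $x_{i\to m}$ vanish. Therefore
\begin{align}\label{eq:deriv}
\frac{\partial\cB}{\partial t_m}=-\frac{\prod_{i\in\partial m}x_{i\to m}}{1-t_m\prod_{i\in\partial m}x_{i\to m}}.
\end{align}
Write $\cB(G')$ for the value at the indicator function of $G'$. Integrating \eqref{eq:deriv} gives
\begin{align}\label{eq:incr}
-\lambda_0\le\cB(G'\cup\{m\})-\cB(G')\le0.
\end{align}
Clearly $\cB(\emptyset)=N\log2=\log\Xi(\emptyset)$. On the full graph the solution is $x_{i\to m}=x_*$, and substitution gives $\cB(G)=N\sigma(d,k)$.

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
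The inequality for $\sigma$ follows from \eqref{eq:incr}. Fix $\epsilon\in(0,\lambda-\lambda_0)$ and then a large integer $r$. Form a set $D_0$ by choosing one clause from each cycle of $G$ with at most $4L_r+2$ edges, and let $G^*=G\setminus D_0$. The size of $D_0$ is bounded in probability, because the expected number of such cycles is bounded. So it suffices to work on the event $|D_0|\le K$ for an arbitrary constant $K$.

\emph{The graph without short cycles.} Let $G_0\subseteq G^*$ be stable and let $m\in G^*\setminus G_0$. Then $J=\partial m$ is $L_r$-separated in $G_0$. Lemma \ref{lem:local} and \eqref{eq:roots} give
\begin{align*}
\frac{\Xi(G_0\cup\{m\})}{\Xi(G_0)}=\EE_\pi\Bigl[1-\prod_{j\in\partial m}x_j\Bigr]+o(1).
\end{align*}
Let $t$ be $1$ on $G_0$, arbitrary on $m$, and $0$ elsewhere. Let $\omega$ belong to the event in Lemma \ref{lem:unfrozen}. Both $x_j(\omega)$ and $x_{j\to m}$ arise from values in $[0,\bar x]$ by $r$ steps of the same recursion, so they differ by at most $\theta^r$. Integrating \eqref{eq:deriv} over $t_m$ gives
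\begin{align*}
\cB(G_0\cup\{m\})-\cB(G_0)=\log\Bigl(1-\prod_{j\in\partial m}x_j(\omega)\Bigr)+O(\theta^r),
\end{align*}
with a constant depending only on $d$ and $k$. The other $\omega$ have total probability at most $k\epsilon_r+o(1)$. Hence, if $r$ and then $N$ are large enough,
\begin{align}\label{eq:step}
\Bigl|\log\frac{\Xi(G_0\cup\{m\})}{\Xi(G_0)}-\bigl(\cB(G_0\cup\{m\})-\cB(G_0)\bigr)\Bigr|\le\epsilon.
\end{align}
By \eqref{eq:incr} the ratio is at least $\eul^{-\lambda}$. Induction on the number of clauses now shows that every subgraph of $G^*$ is stable. Summing \eqref{eq:step} and using \eqref{eq:incr} for the clauses of $D_0$, we obtain
\begin{align}\label{eq:Gstar}
|\log\Xi(G^*)-N\sigma(d,k)|\le\epsilon M+K\lambda_0.
\end{align}

\emph{Restoring the short cycles.} Adding clauses cannot enlarge a kernel. So Proposition \ref{prop:sandwich}(b), applied to a separable instance in general position, and \eqref{eq:Bsmall} give $\Xi(G)\le\Xi(G^*)+2\eta$.

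For the other direction, choose a qubit $j_m\in\partial m$ for each $m\in D_0$, and choose $r'$ with $K\epsilon_{r'}\le1/2$. By (G1), no connected subgraph of bounded size contains two cycles. Each clause of $D_0$ lies on a short cycle that is absent from $G^*$. Hence the clauses of $D_0$ have disjoint neighborhoods, and $J=\{j_m\}$ is $L_{r'}$-separated in $G^*$. Use the construction above with this $J$ and with $G_0=G^*$. By \eqref{eq:roots} and Lemma \ref{lem:unfrozen},
\begin{align}\label{eq:pinned}
\Lambda\Bigl([F]\prod_{j\in J}(1-\xi_j)\Bigr)\ge\Bigl(\frac{(1-\bar x)^K}2-o(1)\Bigr)\Xi(G^*).
\end{align}
We also have $\Xi(G)=\Lambda([F][D_0])+O(\eta)$. For $m\in D_0$, list $\partial m$ as $i_1=j_m,i_2,\dots,i_k$ and expand
\begin{align*}
1-\xi^{\partial m}=\sum_{l=1}^k\xi_{i_1}\cdots\xi_{i_{l-1}}(1-\xi_{i_l}).
\end{align*}
This writes $\Lambda([F][D_0])$ as a bounded number of terms. Each is at least $-O(\eta)$ by Lemma \ref{lem:local}, and one of them is the left side of \eqref{eq:pinned}. So $\log\Xi(G)=\log\Xi(G^*)+O(1)$. Since $\epsilon$ was arbitrary, \eqref{eq:Gstar} completes the proof.
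\end{proof}

\section{Exact equality for degree at most three}\label{sec:three}

Any three distinct points of $\PP^1$ can be moved to any other three by a linear map. We normalize this map so that it is multilinear in the target points. It then extends to entangled clause vectors.

\begin{proposition}\label{prop:gauge}
Suppose every qubit of $G$ has degree at most $3$. Let $\ell_m=\bigotimes_i\ell_{m,i}$ be a separable instance in general position. For almost every instance $f$ there is an invertible linear map $\Gamma(f)$ of $V_{[N]}$ that carries $\ell_m\otimes V_{[N]\setminus\partial m}$ onto $f_m\otimes V_{[N]\setminus\partial m}$ for every $m$.
\end{proposition}

\begin{proof}
Fix a qubit $i$, and let $[\cdot,\cdot]$ be a determinant on $V_i$. Call the forms at this qubit $e_1,e_2,e_3$. If there are fewer than three, add fixed dummy forms so that no two are proportional. Any three vectors $v_1,v_2,v_3\in V_i$ satisfy
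\begin{align*}
[v_2,v_3]v_1+[v_3,v_1]v_2+[v_1,v_2]v_3=0.
\end{align*}
For $v=e$ this is the only linear relation, up to a scalar. So there is a linear map $T_i(v)$ of $V_i$ with
\begin{align*}
T_i(v)e_1=\frac{[v_2,v_3]}{[e_2,e_3]}v_1,\qquad T_i(v)e_2=\frac{[v_3,v_1]}{[e_3,e_1]}v_2,\qquad T_i(v)e_3=\frac{[v_1,v_2]}{[e_1,e_2]}v_3.
\end{align*}
It is linear in each $v_j$, and $T_i(e)$ is the identity. In a dummy slot we always take $v_j=e_j$.

For a separable instance $f_m=\bigotimes_iv_{m,i}$ put $\Gamma(f)=\bigotimes_iT_i$, where $v_{m,i}$ occupies the slot of $\ell_{m,i}$. This is linear in each $v_{m,i}$. It therefore extends to a map $f\mapsto\Gamma(f)$ that is linear in each $f_m\in V_{\partial m}$. For separable $f$ and $h\in V_{[N]\setminus\partial m}$,
\begin{align}\label{eq:gauge}
\Gamma(f)(\ell_m\otimes h)=f_m\otimes\Gamma_m(f)h.
\end{align}
Here $\Gamma_m(f)$ is $\bigotimes_{i\notin\partial m}T_i$ times one ratio of brackets for each $i\in\partial m$. It does not involve the forms $v_{m,i}$, and it is linear in each $v_{n,i}$ with $n\ne m$. So $\Gamma_m$ extends multilinearly in the $f_n$ with $n\ne m$. Both sides of \eqref{eq:gauge} are now multilinear in $(f_1,\dots,f_M)$. As product vectors span each $V_{\partial m}$, the identity holds for all $f$.

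Finally, $\det\Gamma(f)$ is a polynomial that equals $1$ at $f=\ell$, so it is nonzero for almost every $f$. For such $f$, the inclusion given by \eqref{eq:gauge} is an equality by a dimension count.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(a)]
By Proposition \ref{prop:gauge}, $\mathcal I(f)=\Gamma(f)\,\mathcal I(\ell)$ for almost every $f$. The annihilators of these spaces have equal dimension.
\end{proof}

\section{Converse statement}\label{sec:converse}

With degree four, three clauses can force two qubits into an entangled state, and a fourth clause can detect this state.

\begin{proposition}\label{prop:counter}
Suppose $G$ has distinct qubits $a,b,c$ and clauses $1,2,3,4$ with
\begin{align*}
\partial m=\{a,b\}\cup A_m\quad(m=1,2,3),\qquad\partial4=\{a,c\}\cup A_4,
\end{align*}
where $A_1,\dots,A_4$ and $\{a,b,c\}$ are pairwise disjoint. Suppose that the other clauses can be matched to distinct adjacent qubits outside $\{a,b,c\}$. Then $\Rsep(G)>\Rgen(G)$.
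\end{proposition}

\begin{proof}
Take any separable instance $f$ in general position. Omitting tensor signs, write $f_m=\alpha_m\beta_mg_m$ for $m\le3$ and $f_4=\alpha_4\gamma g_4$. Here $\alpha_m\in V_a$, $\beta_m\in V_b$, $\gamma\in V_c$ and $g_m\in V_{A_m}$.

A product state of $a$ and $b$ is annihilated by at most two of the forms $\alpha_m\beta_m$, $m\le3$. Every two-dimensional subspace of $\CC^2\otimes\CC^2$ contains a product state. So the common kernel of the three forms is a line, spanned by an entangled vector $\chi$. The pairing $(\alpha,\beta)\mapsto(\alpha\beta)(\chi)$ is then nondegenerate. Choose $\beta\ne0$ with $(\alpha_4\beta)(\chi)=0$, and $\alpha'$ with $(\alpha'\beta)(\chi)\ne0$. Then $\alpha_4\beta$ is a linear combination of the three forms $\alpha_m\beta_m$.

Define a state $\psi$ as the product of $\chi$ with the following one-qubit states. Qubit $c$ is the zero of $\gamma$. Each matched qubit is the zero of the factor of its clause. Every other qubit is a vector on which no clause factor vanishes. Then $\psi\in\ker H$. By general position, none of $g_1,\dots,g_4$ vanishes on these one-qubit states. Choose $\gamma'\in V_c$, and a product form $h$ on the qubits outside the four clauses, that do not vanish on them either.

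Put $h_4=\beta g_1g_2g_3h$. Multiplying the linear relation for $\alpha_4\beta$ by $\gamma g_1g_2g_3g_4h$ gives
\begin{align*}
f_1h_1+f_2h_2+f_3h_3+f_4h_4=0
\end{align*}
for suitable $h_m\in V_{[N]\setminus\partial m}$. Let $f(t)$ be the instance in which $f_4$ is replaced by $f_4+t\alpha'\gamma'g_4$. For $t\ne0$ the relation shows that $\mathcal I(f(t))$ contains the fixed vector $v=\alpha'\gamma'g_4h_4$. We have $v(\psi)\ne0$, so $v\notin\mathcal I(f)$.

Choose a basis of $\mathcal I(f)$ made of vectors of the form $f_mh'$. For small $t$, the corresponding vectors $f_m(t)h'$ and $v$ are linearly independent. So $\dim\mathcal I(f(t))>\dim\mathcal I(f)$ for small $t\ne0$. Since $\Rgen(G)$ is the minimal kernel dimension, the claim follows.
\end{proof}

The four clauses alone give a counterexample with $k=5$, $N=15$ and maximum degree $4$.

\begin{proof}[Proof of Theorem \ref{thm:exact}(b)]
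Start with the four clauses, with $|A_m|=k-2$. Bring $a$, $b$ and $c$ up to degree $d$ with clauses that each contain one of them and $k-1$ fresh qubits. The remaining degrees are bounded, so for large $N$ the Gale--Ryser theorem completes this to a simple regular factor graph. Each clause other than the first four has at least $k-1\ge d$ neighbors outside $\{a,b,c\}$, and each of those has degree $d$. Hall's theorem provides the matching required by Proposition \ref{prop:counter}.
\end{proof}

\section{Conclusion}

On a random regular factor graph with $2\le d<k$, all nondegenerate instances have the same ground space dimension up to an exponentially small relative error. The entropy is given by \eqref{eq:sigma}, and the part of the ground space not spanned by product solutions is negligible. For degrees at most three, separable and entangled instances are generically equivalent on every graph, through an explicit linear map.

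For $4\le d<k$ it remains open whether $\Rsep=\Rgen$ holds exactly w.h.p. By Proposition \ref{prop:sandwich}, a difference requires $B_1>0$. By Proposition \ref{prop:graph}, this needs a linear-sized set $S$ with no qubit of degree two and with $|S|=q(S)+1$. Deciding the question calls for a closer study of such sets.

The hypothesis $d<k$ enters the main proof in two essential places. It limits the size of the sets counted in (G3), and it makes the frozen value $x=1$ repelling for the cavity map. Our argument does not cover $d\ge k$, nor the Erd\H{o}s--R\'enyi ensemble, whose degrees are unbounded. Proposition \ref{prop:sandwich} holds for all graphs and may be useful there too.

\appendix

\section{Verification of the constants}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:const}]
We first check (b), (c), (d) and $\Theta(\bar x)<\bar x$. The left sides are nondecreasing in $d$, and the right side of (d) is nonincreasing in $d$ while it is positive. So it suffices to take $d=k-1$. In the table, the last column is rounded down and the other computed entries are rounded up.
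\begin{center}
\medskip
\begin{tabular}{c|c|c|c|c|c|c}
$k$&$\bar x$&$\Theta(\bar x)$&$\theta$&left side of (c)&$\lambda_0$&right side of (d)\\\hline
3&0.62&0.6190&0.48&0.44&0.2723&--\\
4&0.62&0.6192&0.75&0.66&0.1600&0.265\\
5&0.585&0.5830&0.68&0.44&0.0710&0.083\\
6&0.55&0.5480&0.49&0.22&0.0281&0.040
\end{tabular}
\medskip
\end{center}
For $k\ge6$, raising $k$ by one multiplies each of $\bar x^{k-2}$, $\bar x^{k-1}/(1-\bar x^{k-1})$ and $\lambda_0$ by at most $0.55$. It follows that $\Theta(\bar x)$, $\theta$, $(k-2)\lambda_0$ and $(k-2)(k-3)\lambda_0$ decrease with $k$. In particular $\eul^{(k-2)\lambda_0}/2\le0.56$, so the left side of (c) is at most $(k-2)\,0.56^{k-1}<1$.

For (d), we have $(k-2)(k-3)\lambda_0\le0.34$ for $k\ge6$. The number $\kappa=0.48k-2-\log(k(k-2)/12)$ exceeds $0.18$ at $k=6$ and increases afterwards. So both terms of the minimum exceed $0.38/((k-2)(k-3))$.

It remains to prove (a). Clearing denominators shows that on $[0,1)$ the difference $x-\Theta(x)$ has the sign of
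\begin{align*}
-1+x+\dots+x^{k-2}-(d-3)x^{k-1}.
\end{align*}
This polynomial equals $-1$ at $0$ and $k-d>0$ at $1$. By Descartes' rule it has at most two positive roots, counted with multiplicity. So it has exactly one root $x_*$ in $(0,1)$, and $\Theta(x)<x$ exactly on $(x_*,1)$. In particular $x_*<\bar x$. The ratio $(1-\Theta(x))/(1-x)$ is continuous and greater than $1$ on $[\bar x,1)$, and it tends to $(k-1)/(d-1)>1$ as $x\to1$. We take $\varrho$ to be its infimum.
\end{proof}

\end{document}
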